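\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{The exponential hypercontractivity under two-sided Gaussian bounds and its optimal exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a Markov process in $\R^d$, possibly inhomogeneous in time, started from a point. Suppose that its transition density lies, up to factors of lower order, between two Gaussian kernels whose variances have ratio $\kappa>1$, and set $\theta=(\sqrt{\kappa}-\sqrt{\kappa-1})^2$. We prove that $X$ is exponentially hypercontractive between times $t$ and $1$ with exponent $1+c(1-t)^{1/\theta}$. We also prove that the law of $X_1$ satisfies the Poincar\'e inequality, an isoperimetric inequality, and a Sobolev inequality with the $\theta$-th power of the logarithm. The constants, unlike $\theta$, may depend on $d$. These results apply to the diffusion generated by $\frac12\nabla\cdot(a(t,x)\nabla)$, where $a$ is symmetric and merely measurable, with ellipticity ratio $\kappa$. In this class $\theta$ is optimal for every $\kappa>1$ and every $d$, and the logarithmic Sobolev inequality can fail even when $a$ is smooth and uniformly continuous.
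\end{abstract}

\section{Introduction}\label{;intro}

Consider a standard Brownian motion $B$ in $\R^d$ with natural filtration $\{\calF^B_t\}$, and a measurable function $f$ such that $f(B_1)$ and $e^{f(B_1)}$ are integrable. In \cite[Proposition~3.2]{hw}, Hariya and Watanabe deduced from the variational formula of Bou\'e and Dupuis \cite{bd} that
\begin{align}\label{;hw}
 t\log\ex\Bigl[\exp\bigl\{t^{-1}\ex[f(B_1)\mid\calF^B_t]\bigr\}\Bigr]
 \le\log\ex\bigl[e^{f(B_1)}\bigr],\quad 0<t\le1.
\end{align}
This is the exponential hypercontractivity of the Ornstein--Uhlenbeck semigroup. By Bakry and \'Emery \cite{be}, it is equivalent to Gross' logarithmic Sobolev inequality \cite{gro}
\begin{align}\label{;lsi}
 \int f^2\log f^2\,d\mu\le C\int|\nabla f|^2\,d\mu
 \quad\text{whenever }\int f^2\,d\mu=1,
\end{align}
where $\mu$ is the law of $B_1$ and $C=2$. Inequalities of this kind for time-inhomogeneous diffusions were obtained by Collet and Malrieu \cite{cm}, by Angiuli, Lorenzi and Lunardi \cite{all}, and by Kopfer and Sturm \cite{ks}. These works rest on curvature conditions or pointwise gradient estimates, which are not available for rough coefficients.

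The argument of \cite{hw} uses no gradient estimate. A drift acting on $[0,t]$ is replayed more slowly on $[0,1]$, and its energy decreases. This leads one to ask how much of \eqref{;hw} and \eqref{;lsi} remains true when the cost of moving is known only up to a factor $\kappa$, as it is for the diffusions with measurable coefficients of Nash \cite{nas} and Aronson \cite{aro}. We answer this question with the optimal exponent.

Our setting is as follows. Let $p(s,x;t,y)$, $0\le s<t\le1$, be Borel functions of $(x,y)\in\R^d\times\R^d$ subject to two conditions.
\begin{itemize}
\item[(A1)] Each $p(s,x;t,\cdot)$ is a probability density, and the Chapman--Kolmogorov equation holds for all $x$ and $y$.
\item[(A2)] There are constants $0<\la<\La$ and $K>0$ such that, for all $s<t$ and all $x,y$, with $\rho=|x-y|/\sqrt{t-s}$,
\[
 -\frac{\rho^2}{2\la}-K(1+\rho)
 \le\log\bigl\{(t-s)^{d/2}p(s,x;t,y)\bigr\}
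 \le-\frac{\rho^2}{2\La}+K(1+\rho).
\]
\end{itemize}
Let $X=\{X_t\}_{0\le t\le1}$ be the associated Markov process with $X_0=0$, let $\{\calF_t\}$ be its natural filtration, and let $\mu$ be the law of $X_1$. For a Borel set $A$ with open $r$-neighborhood $A_r$, put $\mu^+(A)=\liminf_{r\downarrow0}\mu(A_r\setminus A)/r$. Finally, define
\begin{align}\label{;theta}
 \kappa:=\frac{\La}{\la},\qquad
 \theta:=\bigl(\sqrt{\kappa}-\sqrt{\kappa-1}\bigr)^2\in(0,1).
\end{align}

\begin{thm}\label{;t1}
Under \thetag{A1} and \thetag{A2}, there are constants $c,C>0$, depending only on $d,\la,\La$ and $K$, with the following properties.

\noindent\thetag{1} Let $0<t<1$ and $q=1+c(1-t)^{1/\theta}$. If $f$ and $e^f$ are in $L^1(\mu)$, then
\begin{align}\label{;ehc}
 q^{-1}\log\ex\Bigl[\exp\bigl\{q\,\ex[f(X_1)\mid\calF_t]\bigr\}\Bigr]
 \le\log\ex\bigl[e^{f(X_1)}\bigr].
\end{align}

\noindent\thetag{2} If $A$ is a Borel set and $m=\min\{\mu(A),1-\mu(A)\}>0$, then
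\begin{align}\label{;iso}
 \mu^+(A)\ge c\,m\Bigl(\log\frac1m\Bigr)^{\theta/2}.
\end{align}

\noindent\thetag{3} If $f$ is bounded and Lipschitz, with $\int f\,d\mu=0$ and $\int f^2\,d\mu=1$, then
\begin{align}\label{;sob}
 \int f^2\bigl\{\log(e+f^2)\bigr\}^{\theta}\,d\mu\le C\int|\nabla f|^2\,d\mu.
\end{align}
In particular, $\mu$ satisfies the Poincar\'e inequality.
\end{thm}

\begin{rem}
\thetag{1} As $\kappa\downarrow1$ we have $\theta\uparrow1$. With $\theta=1$, the gain $q-1$ has the same order near $t=1$ as in \eqref{;hw}, and \eqref{;sob} is equivalent to \eqref{;lsi} up to the constant \cite{bg}. For inequalities with $\theta<1$, see \cite{bcr}.

\noindent\thetag{2} A single density lying between multiples of two Gaussian densities of different variances may have arbitrarily deep wells, and need not satisfy the Poincar\'e inequality. The theorem therefore depends on the Chapman--Kolmogorov equation in an essential way.

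\noindent\thetag{3} No symmetry and no generator are assumed. Any two-sided Gaussian estimate of Aronson's type implies \thetag{A2} for some $\la$ and $\La$; an example with singular divergence-free drifts is found in Osada \cite{osa}.
\end{rem}

Our principal example is the fundamental solution of
\begin{align}\label{;pde}
 \partial_tu=\tfrac12\nabla\cdot\bigl(a(t,x)\nabla u\bigr),\qquad
 \la I\le a(t,x)\le\La I,
\end{align}
where $a$ is a measurable function on $[0,1]\times\R^d$ with values in the symmetric matrices.

\begin{thm}\label{;t2}
Let $d\ge1$ and $0<\la<\La$, and define $\theta$ by \eqref{;theta}.

\noindent\thetag{1} For every $a$ as in \eqref{;pde}, the conclusions of Theorem~\ref{;t1} hold with constants depending only on $d,\la$ and $\La$.

\noindent\thetag{2} For every $\theta'>\theta$ there is a smooth $a$ as in \eqref{;pde} for which each of the three assertions of Theorem~\ref{;t1} fails with $\theta'$ in place of $\theta$, whatever $c,C>0$ may be.

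\noindent\thetag{3} There is a smooth and uniformly continuous $a$ as in \eqref{;pde} for which $\mu$ satisfies \eqref{;lsi} with no finite $C$.
\end{thm}

Thus the two properties that are equivalent for Brownian motion separate in this class. The exponential hypercontractivity always holds with some $q>1$, while the logarithmic Sobolev inequality is destroyed by perturbations of the Laplacian that are arbitrarily small in the uniform norm. To our knowledge, even the Poincar\'e inequality for $\mu$ is new for time-dependent measurable coefficients. Our counterexamples depend on time, and we claim no optimality among time-independent coefficients. For recent work on the time-homogeneous side, see the Li--Yau inequalities on Dirichlet spaces in \cite{ly}.

\medskip
Theorem~\ref{;t1} is proven in Section~\ref{;s2}. Its main ingredient is a refined Harnack inequality, obtained in Subsection~\ref{;ss21}. Assertions \thetag{2} and \thetag{3} are derived in Subsection~\ref{;ss22}, and assertion \thetag{1} in Subsection~\ref{;ss23}. Section~\ref{;s3} contains the proof of Theorem~\ref{;t2}.

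\medskip
We write $\gamma_r(x)=(2\pi r)^{-d/2}e^{-|x|^2/(2r)}$ and $\jb{x}=(1+|x|^2)^{1/2}$. The law of $X_t$ is $\mu_t$ and its density is $u_t=p(0,0;t,\cdot)$, so that $\mu=\mu_1$. The letters $c$ and $C$ denote positive constants that may change from line to line; in Section~\ref{;s2} they depend only on $d,\la,\La$ and $K$. The relation $A\asymp B$ means $cB\le A\le CB$.

\section{Proof of Theorem~\ref{;t1}}\label{;s2}

Throughout this section we assume \thetag{A1} and \thetag{A2}, and we set
\[
 \sigma:=\frac1\theta,\qquad\alpha:=\frac{1+\sigma}{2},\qquad
 \la_0:=\frac{\la}{2},\qquad\La_0:=2\La,\qquad\eta:=\frac{\la_0}{4\La_0}.
\]
Then $1<\alpha<\sigma$, and since $\sqrt\sigma+1/\sqrt\sigma=2\sqrt\kappa$,
\begin{align}\label{;alg}
 \kappa=\frac{(1+\sigma)^2}{4\sigma},\qquad 1-\frac{\kappa}{\alpha}=\frac{\alpha-1}{\sigma}.
\end{align}
Except in Lemma~\ref{;lqm}, we need only the following consequence of \thetag{A2}:
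\begin{align}\label{;coarse}
 c\,\gamma_{\la_0(t-s)}(y-x)\le p(s,x;t,y)\le C\gamma_{\La_0(t-s)}(y-x).
\end{align}
For $0<T\le1$, the process $\{T^{-1/2}X_{Tt}\}_{0\le t\le1}$ satisfies \thetag{A1} and \thetag{A2} with the same constants. We refer to this fact as scaling.

\subsection{A Harnack inequality with a gain}\label{;ss21}

The new point in the next proposition is the negative term in the exponent.

\begin{prop}\label{;phar}
Let $1/2\le s<t\le1$ and $h=t-s$. Then, for all $x,y\in\R^d$,
\begin{align}\label{;har}
 u_s(x)\le C\exp\Bigl\{\frac{|x-y|^2}{\la_0h}-c\,h^{\sigma}|x|^2\Bigr\}u_t(y).
\end{align}
\end{prop}

We deduce it from an estimate on the pinned process. Given $y\in\R^d$ and an integer $N\ge2$, let $Z_0=y$ and $Z_N=0$, and let $(Z_1,\dots,Z_{N-1})$ have the density
\[
 \frac1{u_1(y)}\prod_{j=1}^Np\Bigl(1-\frac jN,z_j;1-\frac{j-1}{N},z_{j-1}\Bigr),
 \qquad z_0=y,\ z_N=0.
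\]
Thus $Z_k$ is the position at time $1-k/N$ of $X$ conditioned on $X_1=y$. For $1\le k\le N$, set
\[
 D_k:=\frac Nk\,\ex\bigl[|Z_k-y|^2\bigr],\qquad
 E_k:=N\sum_{j=1}^k\ex\bigl[|Z_j-Z_{j-1}|^2\bigr].
\]
These are finite by \eqref{;coarse}, and $D_N=|y|^2$. Let $k_0:=\lceil2\sigma+2\rceil$.

\begin{lem}\label{;lbr}
For all $N>k_0$ and $y\in\R^d$, we have $D_{k_0}\ge cN^{-\sigma}|y|^2-C$.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{;phar}]
Let $N$ be the least positive integer such that $\delta:=sk_0/N\le\eta h$. Since $\eta h<s$, we have $N>k_0$ and $\eta h/2\le\delta\le\eta h$. Let $Z$ have the density $u_{s-\delta}(z)p(s-\delta,z;s,x)/u_s(x)$. By Lemma~\ref{;lbr} and scaling,
\begin{align}\label{;disp}
 \delta^{-1}\ex\bigl[|Z-x|^2\bigr]\ge c\,h^\sigma|x|^2-C.
\end{align}
The Chapman--Kolmogorov equation gives
\[
 \frac{u_t(y)}{u_s(x)}=\ex\Bigl[\frac{p(s-\delta,Z;t,y)}{p(s-\delta,Z;s,x)}\Bigr].
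\]
By \eqref{;coarse}, the ratio inside the expectation is at least
\[
 c\exp\Bigl\{\frac{|Z-x|^2}{2\La_0\delta}-\frac{|Z-y|^2}{2\la_0h}\Bigr\}
 \ge c\exp\Bigl\{\frac{|Z-x|^2}{4\La_0\delta}-\frac{|x-y|^2}{\la_0h}\Bigr\},
\]
where we used $|Z-y|^2\le2|Z-x|^2+2|x-y|^2$ and $4\La_0\delta\le\la_0h$. Jensen's inequality and \eqref{;disp} yield \eqref{;har}.
\end{proof}

For Lemma~\ref{;lbr}, we first show that the energy of a final piece of the pinned path is essentially at most $\kappa$ times the energy of its chord.

\begin{lem}\label{;lqm}
For $1\le k\le N$ and $0<\ve\le1$, we have $E_k\le(\kappa+\ve)D_k+Ck/\ve$.
\end{lem}

\begin{proof}
Write $h=1/N$ and $\ve'=\ve/(4\kappa)$. Applying Young's inequality to the term $K\rho$ in \thetag{A2}, we obtain
\begin{align*}
 p(r,z;r+h,z')\exp\Bigl\{\frac{(1-\ve')|z-z'|^2}{2\La h}\Bigr\}
 &\le e^{C/\ve}\,\gamma_{2\La h/\ve'}(z-z'),\\
 p(1-kh,z;1,y)&\ge(kh)^{-d/2}\exp\Bigl\{-\frac{(1+\ve')|z-y|^2}{2\la kh}-\frac C\ve\Bigr\}.
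\end{align*}
Given $Z_k=z$, the density of $(Z_1,\dots,Z_{k-1})$ is the product of the first $k$ transition densities divided by $p(1-kh,z;1,y)$. The $k$-fold convolution of $\gamma_{2\La h/\ve'}$ is bounded by $C(kh)^{-d/2}$. Therefore
\[
 \ex\Bigl[\exp\Bigl\{\frac{1-\ve'}{2\La h}\sum_{j=1}^k|Z_j-Z_{j-1}|^2\Bigr\}\Bigm|Z_k\Bigr]
 \le\exp\Bigl\{\frac{(1+\ve')|Z_k-y|^2}{2\la kh}+\frac{Ck}{\ve}\Bigr\}.
\]
We take logarithms, apply the conditional Jensen inequality, and take expectations. This gives $(1-\ve')E_k\le\kappa(1+\ve')D_k+Ck/\ve$. The lemma follows because $(1+\ve')/(1-\ve')\le1+4\ve'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{;lbr}]
Put $\Phi_k:=D_k-E_k/\alpha$. By Lemma~\ref{;lqm} and \eqref{;alg}, for $0<\ve'\le1$,
\[
 \Phi_k\ge\Bigl(\frac{\alpha-1}{\sigma}-\frac{\ve'}{\alpha}\Bigr)D_k-\frac{Ck}{\ve'}.
\]
Given $0<\ve\le1$, take $\ve'=\alpha(\alpha-1)\ve/\{\sigma(\sigma+\ve)\}$. The coefficient of $D_k$ then equals $(\alpha-1)/(\sigma+\ve)$, so that
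\begin{align}\label{;dphi}
 (\alpha-1)D_k\le(\sigma+\ve)\Phi_k+\frac{Ck}{\ve}.
\end{align}
For $k\ge2$, the triangle inequality in $L^2$ and the Cauchy--Schwarz inequality give
\[
 kD_k\le\Bigl(\sqrt{(k-1)D_{k-1}}+\sqrt{E_k-E_{k-1}}\Bigr)^2
 \le(k-1+\alpha)\Bigl(D_{k-1}+\frac{E_k-E_{k-1}}{\alpha}\Bigr).
\]
Since $k/(k-1+\alpha)\ge1-(\alpha-1)/k$, it follows from this and \eqref{;dphi} that
\begin{align}\label{;rec}
 \Phi_{k-1}\ge\Phi_k-\frac{\alpha-1}{k}D_k
 \ge\Bigl(1-\frac{\sigma+\ve}{k}\Bigr)\Phi_k-\frac C\ve.
\end{align}

We use \eqref{;rec} with $\ve=k^{1-\alpha}$. Set $\pi_{k_0}=1$ and
\[
 \pi_k:=\prod_{j=k_0+1}^k\Bigl(1-\frac{\sigma+j^{1-\alpha}}{j}\Bigr),\quad k>k_0.
\]
Every factor is at least $1/2$, and $\pi_k\asymp k^{-\sigma}$ because $\alpha>1$. As $\alpha-1-\sigma=-\alpha$, multiplying \eqref{;rec} by $\pi_{k-1}$ gives
\[
 \pi_{k-1}\Phi_{k-1}\ge\pi_k\Phi_k-Ck^{-\alpha},\qquad k_0<k\le N.
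\]
Summing over $k$, we get $D_{k_0}\ge\Phi_{k_0}\ge\pi_N\Phi_N-C$. Finally, \eqref{;dphi} with $\ve=1$ shows that $\Phi_N\ge c|y|^2-CN$, and $N\pi_N\le C$. This proves the lemma.
\end{proof}

\subsection{Isoperimetric and Sobolev inequalities}\label{;ss22}

In this subsection we establish the following weighted inequalities, and we deduce \eqref{;iso} and \eqref{;sob} from them.

\begin{prop}\label{;pw}
Let $f$ be a locally Lipschitz function of at most polynomial growth which has $0$ as a median under $\mu$. Then
\begin{align}
 \int\jb{x}^\theta|f|\,d\mu&\le C\int|\nabla f|\,d\mu,\label{;w1}\\
 \int\jb{x}^{2\theta}f^2\,d\mu&\le C\int|\nabla f|^2\,d\mu.\label{;w2}
\end{align}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{;t1}\,\thetag{2} and \thetag{3}]
We claim that, for every bounded Lipschitz $f\ge0$ and every $m\in(0,1/2]$ with $\mu(f>0)\le m$,
\begin{align}\label{;small}
 \Bigl(\log\frac1m\Bigr)^{\theta/2}\int f\,d\mu\le C\int|\nabla f|\,d\mu.
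\end{align}
By \eqref{;w1} we may assume that $m$ is small. Let $U$ be the ball centered at the origin whose radius $R$ satisfies $R^2=\la_0\log(1/m)/(2d)$. By \eqref{;w1},
\[
 \int_{U^c}f\,d\mu\le CR^{-\theta}\int|\nabla f|\,d\mu.
\]
On $U$ we have $c\,m^{1/(4d)}\le u_1\le C$. Hence $S=U\cap\{f>0\}$ has Lebesgue measure $|S|\le Cm^{3/4}\le|U|/2$. The Sobolev inequality for functions vanishing on half of a ball, together with H\"older's inequality, gives
\[
 \int_Uf\,d\mu\le C|S|^{1/d}\int_U|\nabla f|\,dx\le Cm^{1/(2d)}\int|\nabla f|\,d\mu.
\]
These two bounds prove \eqref{;small}.

For \eqref{;iso} we may assume $\mu(\overline A)=\mu(A)$, since otherwise $\mu^+(A)=\infty$. The function $f_r=\min\{1,\operatorname{dist}(\cdot,A)/r\}$ satisfies $\int|\nabla f_r|\,d\mu\le\mu(A_r\setminus A)/r$. Apply \eqref{;small} to $f_r$ if $\mu(A)\ge1/2$, and to $1-f_r$ if $\mu(A)<1/2$. Letting $r\downarrow0$ gives \eqref{;iso}.

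Next let $f$ be as in \thetag{3}, and put $f_k=\min\{(|f|-2^k)_+,2^k\}$ for $k\ge1$. Then $\mu(f_k>0)\le4^{-k}$. Applying \eqref{;small} to $f_k^2$ and using the Cauchy--Schwarz inequality, we obtain
\[
 k^\theta4^k\mu\bigl(|f|\ge2^{k+1}\bigr)\le k^\theta\int f_k^2\,d\mu
 \le C\int_{\{2^k<|f|<2^{k+1}\}}|\nabla f|^2\,d\mu.
\]
Summation over $k$ bounds the contribution of $\{|f|\ge4\}$ to \eqref{;sob}. The remaining contribution is at most $C\int f^2\,d\mu$. Since $f$ has mean zero, this is bounded by applying \eqref{;w2} to $f$ minus its median.
\end{proof}

The proof of Proposition~\ref{;pw} requires one more lemma.

\begin{lem}\label{;lpp}
For $0<h\le1/2$ and every bounded Lipschitz function $f$,
\[
 \ex\bigl[|f(X_1)-f(X_{1-h})|\bigr]\le C\sqrt h\int|\nabla f|\,d\mu.
\]
\end{lem}

\begin{proof}
Let $s=1-h$ and note that $\La_0\eta h=\la_0h/4$. By \eqref{;coarse},
\[
 \ex\bigl[|f(X_{s+\eta h})-f(X_s)|\bigr]
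 \le C\int_0^1\!\!\iint u_s(x)\gamma_{\la_0h/4}(z)\,|z|\,|\nabla f(x+rz)|\,dx\,dz\,dr.
\]
By \eqref{;har}, we have $u_s(x)\le Ce^{|z|^2/(\la_0h)}u_1(x+rz)$. Hence the right-hand side is at most
\[
 C\int|z|\,e^{|z|^2/(\la_0h)}\gamma_{\la_0h/4}(z)\,dz\int|\nabla f|\,d\mu
 =C\sqrt h\int|\nabla f|\,d\mu.
\]
Apply this bound with $h_j=(1-\eta)^jh$ in place of $h$, and sum over $j\ge0$. Since $\ex[|X_1-X_{1-h_j}|]\to0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{;pw}]
By \eqref{;har} there is a constant $K_1$ such that $u_{1-h}(x)\le u_1(x)/2$ whenever $h\le1/2$ and $h^\sigma|x|^2\ge K_1$. Choose $R_0\ge1$ so that $h:=(K_1/R^2)^\theta\le1/2$ for all $R\ge R_0$. If $R\ge R_0$, and if $g\ge0$ is Lipschitz with compact support in $\{|x|\ge R\}$, then Lemma~\ref{;lpp} gives
\[
 \frac12\int g\,d\mu\le\int g\,d\mu_1-\int g\,d\mu_{1-h}\le CR^{-\theta}\int|\nabla g|\,d\mu.
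\]
Take $g=\chi|f|$, where $0\le\chi\le1$ equals $1$ on $\{2R\le|x|\le4R\}$, vanishes outside $\{R\le|x|\le8R\}$, and satisfies $|\nabla\chi|\le1/R$. We obtain
\[
 \int_{\{2R\le|x|\le4R\}}\jb{x}^\theta|f|\,d\mu
 \le C\int_{\{R\le|x|\le8R\}}\Bigl(|\nabla f|+\frac{|f|}{R}\Bigr)d\mu.
\]
Sum over $R=2^jR_1$, $j\ge0$. If $R_1\ge R_0$ is a sufficiently large constant, the terms containing $|f|/R$ add up to at most $\frac12\int|f|\,d\mu$. Therefore, with $U=\{|x|<2R_1\}$,
\[
 \int\jb{x}^\theta|f|\,d\mu\le C\int|\nabla f|\,d\mu+C\int_U|f|\,d\mu.
\]
The median has not been used so far, so we may replace $f$ by $f-f_U$, where $f_U$ is the Lebesgue mean of $f$ on $U$. Since $u_1\asymp1$ on $U$, the Poincar\'e inequality on $U$ yields
\[
 \int\jb{x}^\theta|f-f_U|\,d\mu\le C\int|\nabla f|\,d\mu.
\]
As $0$ is a median of $f$, we have $|f_U|\le2\int|f-f_U|\,d\mu$. Since $\int\jb{x}^\theta\,d\mu\le C$, we get \eqref{;w1}.

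Applying \eqref{;w1} to $f|f|$ gives $\int f^2\,d\mu\le C\int|\nabla f|^2\,d\mu$. Applying it to $\jb{x}^\theta f|f|$, and using $|\nabla\jb{x}^\theta|\le1$, gives
\[
 \int\jb{x}^{2\theta}f^2\,d\mu\le C\int\bigl(\jb{x}^\theta|f||\nabla f|+f^2\bigr)d\mu.
\]
Now \eqref{;w2} follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Exponential hypercontractivity}\label{;ss23}

We prove \eqref{;ehc} in its dual form. Let $0<h\le1/4$ and $s=1-2h$. Let $g_s$ be a probability density with respect to $\mu_s$ which is bounded and bounded away from zero. For $s<t\le1$, define
\[
 g_t(y):=\frac1{u_t(y)}\int g_s(x)u_s(x)p(s,x;t,y)\,dx,
\]
so that $g_t(X_t)=\ex[g_s(X_s)\mid X_t]$. For $s\le t\le1$, put $H_t:=\int g_t\log g_t\,d\mu_t$.

\begin{prop}\label{;pent}
We have $H_1\le(1-c\,h^\sigma)H_s$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{;t1}\,\thetag{1}]
Truncating $f$ from below and from above and using monotone convergence, we may assume that $f$ is bounded. The left-hand side of \eqref{;ehc} is nondecreasing in $q$, and for fixed $q$ it is nondecreasing in $t$ by Jensen's inequality. After decreasing $c$, it therefore suffices to treat $t=s=1-2h$ with $h\le1/4$.

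Let $q=1+ch^\sigma$ with $c$ as in Proposition~\ref{;pent}. Let $\varphi(x)=\int f(y)p(s,x;1,y)\,dy$ and $g_s=e^{q\varphi}/\int e^{q\varphi}\,d\mu_s$. Then $H_1\le q^{-1}H_s$, and hence
\[
 q^{-1}\log\int e^{q\varphi}\,d\mu_s=\int\varphi g_s\,d\mu_s-q^{-1}H_s
 \le\int fg_1\,d\mu-H_1\le\log\int e^f\,d\mu,
\]
the last step being Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{;pent}]
Put $r=1-h$ and $\Delta=H_s-H_1$. For $a,b>0$, let $\psi(a,b)=a\log(a/b)-a+b$. We use the elementary bounds
\begin{gather*}
 \psi(a,b)\ge(\sqrt a-\sqrt b)^2,\qquad
 \psi(a,b)\ge\frac a2\log\frac ab\quad\text{if }a\ge e^2b,\\
 \psi(a,1)\le a\log a\quad\text{if }a\ge1,\qquad
 \psi(a,1)\le C(\sqrt a-1)^2\quad\text{if }a\le e^4.
\end{gather*}
For $t\in\{s,r\}$, the Markov property gives $g_{t+h}(X_{t+h})=\ex[g_t(X_t)\mid X_{t+h}]$. Hence
\[
 H_t-H_{t+h}=\ex\bigl[\psi\bigl(g_t(X_t),g_{t+h}(X_{t+h})\bigr)\bigr]\in[0,\Delta].
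\]
Let $m_x$ be the uniform probability measure on the ball with center $x$ and radius $\sqrt h$. By \eqref{;coarse},
\begin{align}\label{;loss}
 \iint\psi\bigl(g_t(x),g_{t+h}(y)\bigr)\,m_x(dy)\,\mu_t(dx)\le C\Delta,\qquad t\in\{s,r\}.
\end{align}

{\it Step 1.} Let $V(x)=\min\{1,h\jb{x}^{2\theta}\}$. We show that
\begin{align}\label{;step1}
 \int V(\sqrt{g_t}-1)^2\,d\mu_t\le C\Delta,\qquad t\in\{s,r\}.
\end{align}
Let $F$ be the convolution of $\sqrt{g_{t+h}}$ with the standard mollifier of radius $\sqrt h$. Then
\[
 \bigl(F(x)-\sqrt{g_t(x)}\bigr)^2+h|\nabla F(x)|^2
 \le C\int\bigl(\sqrt{g_{t+h}(y)}-\sqrt{g_t(x)}\bigr)^2m_x(dy).
\]
By \eqref{;loss}, the $\mu_t$-integral of the right-hand side is at most $C\Delta$. Since $t\ge1/2$, scaling shows that \eqref{;w2} holds for $\mu_t$. If $M\ge0$ is a $\mu_t$-median of $F$, we thus have $h\int\jb{x}^{2\theta}(F-M)^2\,d\mu_t\le C\Delta$, and consequently
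\[
 \int V(\sqrt{g_t}-M)^2\,d\mu_t\le C\Delta.
\]
As $V\ge h$ and $\sqrt{g_t}$ has norm one in $L^2(\mu_t)$, this implies $h(1-M)^2\le C\Delta$. Since $\int V\,d\mu_t\le Ch$, we obtain \eqref{;step1}.

{\it Step 2.} Let $|x-y|\le\sqrt h$, and write $a=g_s(x)$ and $b=g_r(y)$. We claim that
\begin{equation}\label{;point}
\begin{split}
 c\,h^\sigma\psi(a,1)u_s(x)\le{}&\psi(a,b)u_s(x)+V(x)(\sqrt a-1)^2u_s(x)\\
 &+V(y)(\sqrt b-1)^2u_r(y).
\end{split}
\end{equation}
If $a\le e^4$, the second term suffices, because $h^\sigma\le h\le V(x)$. If $a>e^4$ and $b\le\sqrt a$, then $\psi(a,b)\ge(a/4)\log a$, and the first term suffices.

Suppose now that $a>e^4$ and $b>\sqrt a$. Then $a\le C(\sqrt a-1)^2$ and $b\le C(\sqrt b-1)^2$. By \eqref{;coarse} we have $b\,u_r(y)\le Ch^{-d/2}$ and $u_r(y)\ge ce^{-C|x|^2}$. Hence
\[
 \log a\le2\log b\le C\bigl(1+|x|^2+\log(1/h)\bigr).
\]
Put $\xi=h^\sigma|x|^2$. Since $\sigma>1$, it follows that
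\[
 h^\sigma\psi(a,1)\le C(h+\xi)a.
\]
Proposition~\ref{;phar} provides $c_1>0$ with $u_s(x)\le Ce^{-2c_1\xi}u_r(y)$. Let $K_2=\max\{1,2/c_1\}$. There are three cases.
\begin{itemize}
\item If $\xi\le K_2$, then $\xi\le C\xi^\theta=Ch|x|^{2\theta}$. So $h+\xi\le CV(x)$, and the second term suffices.
\item If $\xi>K_2$ and $a\ge e^{c_1\xi}b$, then $\psi(a,b)\ge c_1\xi a/2$, and the first term suffices.
\item If $\xi>K_2$ and $a<e^{c_1\xi}b$, then $\xi a\,u_s(x)\le C\xi e^{-c_1\xi}b\,u_r(y)\le Cb\,u_r(y)$. Moreover $h\jb{y}^{2\theta}\ge c\,\xi^\theta\ge c$, so $V(y)\ge c$, and the third term suffices.
\end{itemize}
This proves \eqref{;point}.

Integrate \eqref{;point} with respect to the symmetric measure $m_x(dy)\,dx$. Since $H_s=\int\psi(g_s,1)\,d\mu_s$, the bounds \eqref{;loss} and \eqref{;step1} give $c\,h^\sigma H_s\le\Delta$, which is the assertion.
\end{proof}

Before turning to the application, we record where some of these ideas come from.

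\begin{rem}
\thetag{1} Lemma~\ref{;lqm} takes the place of the change of speed in \cite{hw}: a pinned path cannot be much more expensive than the same displacement carried out at constant speed. Reverse H\"older inequalities of this kind for optimal trajectories were used by Cannarsa and Cardaliaguet \cite{cc} to obtain H\"older estimates for Hamilton--Jacobi equations. The relation \eqref{;alg}, which may be written $\kappa=\alpha^2/(2\alpha-1)$, is familiar from the sharp one-dimensional Gehring lemma of D'Apuzzo and Sbordone \cite{ds}.

\noindent\thetag{2} The use of an estimate like Lemma~\ref{;lpp} for isoperimetry follows Ledoux \cite{led}, who obtains it from a curvature bound. Weighted inequalities such as \eqref{;w1} and \eqref{;w2} are the $U$-bounds of Hebisch and Zegarli\'nski \cite{hz}.
\end{rem}

\section{Application to parabolic equations}\label{;s3}

This section contains the proof of Theorem~\ref{;t2}. We use the following results of Aronson \cite{aro} on equation \eqref{;pde}. It has a continuous fundamental solution $p$ satisfying \thetag{A1} and
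\begin{align}\label{;aro}
 C^{-1}\gamma_{(t-s)/C}(y-x)\le p(s,x;t,y)\le C\gamma_{C(t-s)}(y-x),
\end{align}
where $C$ depends only on $d,\la$ and $\La$. This $p$ is a pointwise limit of fundamental solutions for mollified coefficients. Bounded solutions of the Cauchy problem are unique.

\subsection{Gaussian bounds}\label{;ss31}

Assertion \thetag{1} of Theorem~\ref{;t2} follows from Theorem~\ref{;t1} and the next proposition.

\begin{prop}\label{;pg}
The fundamental solution of \eqref{;pde} satisfies \thetag{A2} with the same $\la$ and $\La$, and with $K$ depending only on $d,\la$ and $\La$.
\end{prop}

The upper bound comes from the method of Davies \cite{dav} and the lower bound from that of Nash \cite{nas}; see also Norris and Stroock \cite{ns}. We include the argument because the exact constants matter here.

\begin{proof}
We may assume that $a$ is smooth with bounded derivatives and, by translation and scaling, that $(s,x,t)=(0,0,1)$. Fix $y$ and put $\delta=1/(4+|y|)$.

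For $v\in\R^d$, integration by parts gives
\[
 \frac d{dt}\int u_t^2e^{2v\cdot z}\,dz
 =-\int\bigl(a\nabla u_t\cdot\nabla u_t+2u_t\,a\nabla u_t\cdot v\bigr)e^{2v\cdot z}\,dz
 \le\La|v|^2\int u_t^2e^{2v\cdot z}\,dz.
\]
We use this on $[\delta,1-\delta]$, and \eqref{;aro} on the two remaining intervals. By the Cauchy--Schwarz inequality,
\begin{align*}
 u_1(y)&\le\bigl\|e^{v\cdot z}u_{1-\delta}(z)\bigr\|_{L^2(dz)}
 \bigl\|e^{-v\cdot z}p(1-\delta,z;1,y)\bigr\|_{L^2(dz)}\\
 &\le C\delta^{-d/2}\exp\bigl\{\La|v|^2/2+C\delta|v|^2-v\cdot y\bigr\}.
\end{align*}
The choice $v=y/\La$ gives the upper bound in \thetag{A2}.

For the lower bound, fix a smooth $\phi$ supported in the unit ball with $\int\phi^2\,dz=1$. Let $v=y/(1-2\delta)$ and $\phi_t(z)=\phi(z-(t-\delta)v)$. Put $\ell=\log u_t$ and $J(t)=\int\phi_t^2\ell\,dz$. Integrating by parts and completing the square, we find
\begin{align*}
 J'(t)&=\int\Bigl\{\tfrac12\phi_t^2\,a\nabla\ell\cdot\nabla\ell
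 +\phi_t(\phi_tv-a\nabla\phi_t)\cdot\nabla\ell\Bigr\}dz\\
 &\ge-\frac12\int\bigl|\phi_ta^{-1/2}v-a^{1/2}\nabla\phi_t\bigr|^2dz
 \ge-\frac12\Bigl(\frac{|v|}{\sqrt\la}+C\Bigr)^2.
\end{align*}
Hence $J(1-\delta)\ge J(\delta)-|y|^2/(2\la)-C(1+|y|)$. By \eqref{;aro} we have $J(\delta)\ge-C/\delta$. By \eqref{;aro} and Jensen's inequality,
\[
 u_1(y)\ge e^{-C/\delta}\int\phi_{1-\delta}^2u_{1-\delta}\,dz\ge e^{-C/\delta+J(1-\delta)}.
\]
Since $1/\delta=4+|y|$, the lower bound follows.
\end{proof}

\subsection{Optimality of the exponent}\label{;ss32}

It suffices to prove assertions \thetag{2} and \thetag{3} of Theorem~\ref{;t2} for $d=1$, since we may adjoin independent coordinates with constant coefficient $\la$. A dilation of space multiplies $a$ by a constant, so only the ratio $\kappa$ matters. We write $b=a/2$.

We construct the solution first and read off the coefficient from it. If a smooth function $v$ satisfies
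\begin{align}\label{;cone}
 L_1v:=\partial_tv-\la_*\partial_x^2v>0,\qquad
 L_2v:=\La_*\partial_x^2v-\partial_tv>0
\end{align}
for constants $0<\la_*<\La_*$, then $\partial_x^2v>0$. In that case $b=\partial_tv/\partial_x^2v$ lies in $(\la_*,\La_*)$, and $u=-\partial_xv$ solves $\partial_tu=\partial_x(b\,\partial_xu)$. The conditions \eqref{;cone} are preserved under addition. We shall add slower and slower traveling waves to the Gaussian tail
\[
 G(t,x):=\int_x^\infty\gamma_{2t}(z)\,dz,\qquad\partial_tG=\partial_x^2G.
\]

\begin{prop}\label{;pex}
Let $\kappa>1$ and $\theta<\theta_1<1$. There are constants $\la_*<1<\La_*$ with $\La_*/\la_*=\kappa$, and constants $c,C>0$, with the following property. For an unbounded set of $k>0$, there is a smooth function $v\ge G$ on $(0,1]\times\R$ such that $v-G$ has compact support in $(1/2,1]\times(k,4k)$ and \eqref{;cone} holds for $x>0$. Moreover, there are $\bar t\in(1/2,1)$, $\bar x\in[3k/2,3k]$ and $\bar k,A>0$ such that
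\begin{gather}
 \bar k\asymp k^{\theta_1},\qquad 1-\bar t\asymp\bar k^{-2},\qquad\log(1/A)\asymp k^2,\label{;sizes}\\
 v(t,\bar x)\ge A,\qquad v(t,\bar x-z/\bar k)\le CAe^{z^2}
 \qquad(\bar t\le t\le1,\ z\ge0).\label{;flat}
\end{gather}
\end{prop}

The Gaussian tail near $\bar x$ changes by a bounded factor over distances of order $1/k$. By \eqref{;flat}, the modified tail changes only by a bounded factor over the much longer distance $k^{-\theta_1}$.

\begin{proof}[Proof of Theorem~\ref{;t2}\,\thetag{2} and \thetag{3}]
Choose $\theta_1$ with $\theta<\theta_1<\min\{\theta',1\}$. Take a sequence of values $k\to\infty$ from Proposition~\ref{;pex}, each at least five times the preceding one, and add all the corresponding perturbations to $G$. Call the result $v$ again. Set $b=\partial_tv/\partial_x^2v$ for $t,x>0$, and $b=1$ elsewhere. Then $b=1$ off the supports of the perturbations, $b$ is smooth, and $\la_*\le b\le\La_*$.

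The function $u=-\partial_xv$ equals $\gamma_{2t}$ off these supports, and it is decreasing in $x>0$. It is therefore positive, and bounded for $t\ge1/2$. By uniqueness, $u(t,\cdot)$ is the density of $X_t$, so that $v(t,x)=\mu_t([x,\infty))$.

For each large $k$ in the sequence, \eqref{;flat} remains true for the new $v$. Indeed, nothing has changed on $[k,4k]$. If $\bar x-z/\bar k<k$, then $z^2\ge\bar k^2k^2/4\ge\log(1/A)$, while $v\le1$. We now test the three inequalities.

By \eqref{;flat}, some $x\in[\bar x-1/\bar k,\bar x]$ satisfies $u(1,x)\le C\bar kA$, while $\mu([x,\infty))\asymp A$. For this half-line, \eqref{;iso} with $\theta'$ would give $k^{\theta'}\le Ck^{\theta_1}$, which is false for large $k$.

Next let $f$ equal $0$ to the left of $\bar x-1/\bar k$, equal $1$ to the right of $\bar x$, and be linear in between. Then
\begin{align}\label{;ramp}
 \mu(f=1)\ge A,\qquad\mu(f>0)\le CA,\qquad\int|f'|^2\,d\mu\le C\bar k^2A.
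\end{align}
The mean and the variance of $f$ are at most $CA$. So \eqref{;sob} with $\theta'$, applied to $f$ after centering and normalizing, would give $Ak^{2\theta'}\le CAk^{2\theta_1}$, which is again false.

Finally let $f(y)=-2\bar k^2(\bar x-y)_+^2$. By \eqref{;flat},
\[
 \ex\bigl[e^{f(X_1)}\bigr]=\int_0^\infty4ze^{-2z^2}v(1,\bar x-z/\bar k)\,dz\le CA.
\]
The event $\{X_{\bar t}\ge\bar x\}$ has probability at least $A$. On it, \eqref{;aro} gives
\[
 \ex[f(X_1)\mid\calF_{\bar t}]\ge-C\bar k^2(1-\bar t)\ge-C.
\]
Hence, if \eqref{;ehc} holds at time $\bar t$ with some $q>1$, then $q^{-1}\log A\le\log A+C$. By \eqref{;sizes}, this means that
\[
 1-q^{-1}\le Ck^{-2}\le C(1-\bar t)^{1/\theta_1}.
\]
As $\bar t\to1$ and $1/\theta_1>1/\theta'$, this excludes $q=1+c(1-\bar t)^{1/\theta'}$. Assertion \thetag{2} is proven.

For \thetag{3}, consider the function in \eqref{;ramp}. By Jensen's inequality,
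\[
 \int f^2\log\frac{f^2}{\int f^2\,d\mu}\,d\mu
 \ge\log\frac1{\mu(f>0)}\int f^2\,d\mu\ge cAk^2.
\]
Thus any constant in \eqref{;lsi} is at least $ck^{2-2\theta_1}$, and this bound uses $v$ only on $[k,4k]$. We repeat the construction, now building the $m$-th perturbation with a ratio $\kappa_m\in(1,\sqrt\kappa\,]$ in place of $\kappa$, where $\kappa_m\downarrow1$. We take its parameter $k$ so large that the above lower bound exceeds $m$. Then \eqref{;lsi} fails for every $C$. The coefficient $b$ is smooth, lies in $[\kappa^{-1/2},\kappa^{1/2}]$, and tends to $1$ as $|x|\to\infty$ uniformly in $t$. In particular it is uniformly continuous.
\end{proof}

It remains to carry out the construction.

\begin{proof}[Proof of Proposition~\ref{;pex}]
Choose $\omega$ with $1/\theta_1<\omega<1/\theta$. By \eqref{;alg}, we have $\kappa_0:=(1+\omega)^2/(4\omega)<\kappa$. Fix $\la_*<1$ and $\La_*>\kappa_0$ with $\La_*/\la_*=\kappa$.

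Define $\beta>0$ by $\beta/(2+\beta)=\theta_1$, so that $\omega\beta>\beta+2$. For $0<\varrho<1$, put
\begin{align*}
 D&:=(1-\varrho^\beta)\sum_{i\ge0}\varrho^{\beta i}(1-\varrho^i)(\omega\varrho^i-1)\\
 &\phantom{:}=(1+\omega)\frac{1-\varrho^\beta}{1-\varrho^{\beta+1}}-1
 -\omega\frac{1-\varrho^\beta}{1-\varrho^{\beta+2}}.
\end{align*}
As $\varrho\uparrow1$, this tends to $(\omega\beta-\beta-2)/\{(\beta+1)(\beta+2)\}>0$. Fix $\varrho\in(1/\omega,1)$ such that $D>0$.

{\it Step 1: a single wave.} For $\ve>0$, let
\[
 W(T,Y):=\Bigl(\tfrac12e^{\ve(Y-T)}+\tfrac12e^{\ve(\omega Y-\omega^2T)}\Bigr)^{-1/\ve}.
\]
Let $\pi\in(0,1)$ be the share of the first term in this sum. Set $m_1=\pi+(1-\pi)\omega$ and $m_2=\pi+(1-\pi)\omega^2$. Then
\[
 \partial_YW=-m_1W,\qquad\partial_TW=m_2W,\qquad
 \partial_Y^2W=\bigl\{m_1^2-\ve(m_2-m_1^2)\bigr\}W.
\]
We have $1\le m_1^2\le m_2=(1+\omega)m_1-\omega\le\kappa_0m_1^2$. Hence we can fix $\ve$ so small that
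\begin{align}\label{;wave}
 L_1W\ge cW,\qquad L_2W\ge cW,
\end{align}
the operators acting in the variables $(T,Y)$. Note also that $W(0,0)=1$ and
\begin{equation}\label{;shape}
\begin{gathered}
 W(T,Y)\asymp\min\bigl\{e^{T-Y},e^{\omega^2T-\omega Y}\bigr\},\\
 W\bigl(T+r,Y+(1+\omega)r\bigr)=e^{-\omega r}W(T,Y).
\end{gathered}
\end{equation}

{\it Step 2: the sum of waves.} Let $\tau$ and $\delta$ be small positive constants and $M$ a large one. They will be fixed below, independently of the large integer $n$; we require from the outset that $\tau\le1/4$ and $(1+\omega)\tau\le1$. For $0\le j\le n$, set
\[
 k_j=k\varrho^j,\qquad\tau_j=\tau\varrho^{\beta j},\qquad t_j=1-\tau_j,
\]
where $k$ is determined by $k_n^2\tau_n=M$. Then $k\to\infty$ as $n\to\infty$, with $\log k\asymp n$ and $k_n\asymp k^{\theta_1}$. Define
\[
 x_1=2kt_1,\qquad x_{j+1}=x_j+(1+\omega)k_j(t_{j+1}-t_j).
\]
Starting from $w_0=G$, put for $1\le j\le n$
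\[
 A_j=\delta\,w_{j-1}(t_j,x_j),\qquad
 w_j(t,x)=A_jW\bigl(k_j^2(t-t_j),k_j(x-x_j)\bigr).
\]
By \eqref{;shape},
\begin{align}\label{;amp}
 A_{j+1}=\delta A_j\exp\bigl\{-\omega k_j^2(t_{j+1}-t_j)\bigr\},\qquad1\le j<n.
\end{align}

For a given $j\ge1$ we use the coordinates $T=k_{j-1}^2(t-t_j)$ and $Y=k_{j-1}(x-x_j)$. In these coordinates,
\begin{align}\label{;local}
 w_j=A_jW(\varrho^2T,\varrho Y),\qquad
 w_{j-1}=\delta^{-1}A_jW(T,Y)\quad\text{if }j\ge2.
\end{align}
Fix a smooth $\zeta:\R\to[0,1]$ which vanishes on $(-\infty,-1]$ and equals $1$ on $[0,\infty)$. Set $\chi_0=1$ and
\[
 \chi_j=\zeta(Y)\,\zeta\bigl((1+\omega)T-Y\bigr),\qquad
 v=\sum_{j=0}^n\chi_jw_j.
\]
For $t\le1$, the support of $\chi_j$ lies in the wedge
\[
 Q_j=\{-1\le Y\le(1+\omega)T+1,\ t\le1\},
\]
on which $T\ge-1$. For large $k$ we have $Q_1\subset(1/2,1]\times(k,4k)$.

We fix $M$ so large that $\chi_j=1$ on $Q_{j+1}$ for $1\le j<n$. To see that this is possible, note that $k_j^2(t_{j+1}-t_j)\ge(1-\varrho^\beta)M$. On $Q_{j+1}$ we have $k_j^2(t-t_j)\ge(1-\varrho^\beta)M-1$ and
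\[
 x_{j+1}-x_j-k_j^{-1}\le x-x_j\le(1+\omega)k_j(t-t_j)+k_j^{-1}.
\]
For large $M$ these imply $0\le x-x_j\le(1+\omega)k_{j-1}(t-t_j)$, as required.

{\it Step 3: proof of \eqref{;cone}.} In this step the constants do not depend on $\delta$ or $n$. The derivatives of $\chi_j$ vanish outside the set $S_j$ of points of $Q_j$ where $-1\le Y\le0$ or $0\le Y-(1+\omega)T\le1$. We claim that
\begin{align}\label{;dom}
 w_j\le C\delta\,w_{j-1}\quad\text{on }S_j.
\end{align}
Bound $W(\varrho^2T,\varrho Y)$ by the first exponential in \eqref{;shape} on the first part of $S_j$, and by the second exponential on the second part. This gives
\[
 w_j\le CA_je^{T-Y-c_0T}\quad\text{on }S_j,\qquad
 c_0:=\min\bigl\{1-\varrho^2,\ (\omega\varrho-1)(\omega-\omega\varrho)\bigr\}>0.
\]
For $j\ge2$, \eqref{;shape} and \eqref{;local} show that $w_{j-1}\ge c\,\delta^{-1}A_je^{T-Y}$ on $Q_j$, which proves \eqref{;dom}. For $j=1$, we have $G\asymp k^{-1}e^{-x^2/(4t)}$ on $Q_1$, and
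\[
 \frac{x^2}{4t}-\frac{x_1^2}{4t_1}=Y-T+\frac{(Y-2T)^2}{4tk^2}.
\]
Since $T\le k^2\tau$ on $Q_1$, the last term is at most $C_\omega(1+\tau T_+)$, where $C_\omega$ depends only on $\omega$. Fix $\tau$ so that $C_\omega\tau\le c_0$. Then $G\ge c\,\delta^{-1}A_1e^{T-Y-c_0T}$ on $Q_1$, and \eqref{;dom} holds for $j=1$ as well.

Let $i\in\{1,2\}$. The function $L_iG$ is a positive multiple of $\partial_x^2G$. It is therefore positive for $x>0$, and at least $ck^2G$ on $Q_1$. For $j\ge1$, we combine \eqref{;wave}, the bound $|\partial_xw_j|\le\omega k_jw_j$, and \eqref{;dom} to get
\begin{align*}
 L_i(\chi_jw_j)&\ge ck_j^2\chi_jw_j-Ck_{j-1}^2w_j\mathbf 1_{S_j}\\
 &\ge ck_j^2\chi_jw_j-C\delta\,k_{j-1}^2\chi_{j-1}w_{j-1}.
\end{align*}
Summing over $j$ yields $L_iv\ge(c-C\delta)\sum_{j=0}^nk_j^2\chi_jw_j$ on $Q_1$. Fix $\delta<1$ so that $C\delta<c$. Since $v=G$ outside $Q_1$, \eqref{;cone} holds for all $x>0$.

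{\it Step 4: proof of \eqref{;sizes} and \eqref{;flat}.} Take $(\bar t,\bar x,\bar k,A)=(t_n,x_n,k_n,A_n)$. Then $3k/2\le\bar x\le3k$, and the first two relations in \eqref{;sizes} hold by Step~2. The third follows from $A_1\asymp k^{-1}e^{-k^2t_1}$, from \eqref{;amp}, and from $n\asymp\log k$. For $t_n\le t\le1$ we have $\chi_n(t,x_n)=1$. As $W$ increases in $T$, this gives $v(t,x_n)\ge A_n$.

For the upper bound, let $0\le j<n$ and $l=n-j$. For all $(t,x)$,
\[
 w_j(t,x)\le e^{Cl}A_{j+1}\exp\bigl\{k_j^2(t-t_{j+1})-k_j(x-x_{j+1})\bigr\}.
\]
For $j\ge1$ this follows from \eqref{;shape} and \eqref{;local}. For $j=0$ it follows from $G(t,x)\le e^{k^2t-kx}$ and $\log k\le Cn$. Using \eqref{;amp} and the definition of the points $x_i$, we obtain
\[
 \log\frac{w_j(t,x)}{A_n}\le Cl-\Sigma_j+k_j^2(t-t_n)-k_j(x-x_n),
\]
where
\[
 \Sigma_j:=\sum_{i=j+1}^{n-1}(t_{i+1}-t_i)\bigl\{(1+\omega)k_jk_i-k_j^2-\omega k_i^2\bigr\}.
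\]
The expression in braces equals $(k_j-k_i)(\omega k_i-k_j)$. Therefore
\[
 \Sigma_j=k_j^2\tau_j(1-\varrho^\beta)\sum_{i=0}^{l-1}\varrho^{\beta i}(1-\varrho^i)(\omega\varrho^i-1)
 \ge DM\varrho^{-(2+\beta)l}-C\varrho^{-2l}.
\]
Now let $t_n\le t\le1$ and $x=x_n-z/k_n$ with $z\ge0$. Then $k_j^2(t-t_n)\le M\varrho^{-2l}$ and $k_j(x_n-x)=z\varrho^{-l}\le z^2+\varrho^{-2l}$. Consequently
\[
 w_j(t,x)\le A_ne^{z^2}\exp\bigl\{-DM\varrho^{-(2+\beta)l}+C\varrho^{-2l}\bigr\}.
\]
Because $D>0$ and $\beta>0$, the last factor is summable over $l\ge1$. Finally, $w_n(t,x)\le CA_ne^{M+z}$ by \eqref{;shape}. Adding these bounds proves \eqref{;flat}.
\end{proof}

\end{document}
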